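\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Online Bin Packing with Known $T$ and Unknown Distribution:\\ The Sharp Constant and Regret Below $\sqrt{T}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online bin packing when the number of items $T$ is announced in advance and nothing is known about their sizes. Liu and Li proved regret bounds of $(10+o(1))\sqrt T$ for i.i.d.\ sizes and $(12+o(1))\sqrt T$ for randomly permuted sizes. We give a polynomial-time algorithm that, uniformly over all unknown distributions $F$, uses at most $T\cdot\CE(F)+(1/\sqrt{2\pi}+o(1))\sqrt T$ bins in expectation, where $\CE(F)$ is the asymptotically optimal number of bins per item. The constant $1/\sqrt{2\pi}\approx0.399$ in this bound is best possible, even offline. Against the hindsight optimum, the same algorithm has regret $o(\sqrt T)$ for every $F$, and regret $O(\sqrt T\log\log T/\log T)$ on all dyadic ranges of $T$ outside a set of density zero. The latter rate is optimal up to powers of $\log\log T$: one fixed distribution forces regret $\Omega(\sqrt T/(\log T(\log\log T)^2))$ at every large horizon, even if it is known to the algorithm. For the random permutation model we reduce the constant from $12$ to $\sqrt{2/(3\pi)}\approx0.461$. The algorithm estimates the distribution only once, and coarsely. It then decides which bins to open by solving a zero-sum game against all distributions consistent with the estimate.
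\end{abstract}

\section{Introduction}

In online bin packing, items with sizes in $(0,1]$ arrive one by one. Each must be placed irrevocably in a bin of capacity one before the next is seen. We consider the version in which the horizon $T$ is known, under two input models. In the \emph{stochastic model}, the sizes are independent draws from an arbitrary unknown distribution $F$. In the \emph{random permutation model}, an adversary chooses the sizes and they arrive in uniformly random order.

The \emph{regret} of an algorithm is the expected number of bins it uses beyond the optimal packing of the realized items. The stochastic model has a second, more demanding benchmark $T\cdot\CE(F)$, where $\CE(F)$ is the limiting optimal number of bins per item. We call the expected number of bins beyond this benchmark the \emph{excess}. The regret never exceeds the excess.

\begin{table}[ht!]
\centering\footnotesize
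\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\toprule
 & Regret & Input & Remarks\\ \hline
\cite{shor86,shor91} & $\Theta(\sqrt{T\log T})$ & Unif$[0,1]$ & Unknown $T$\\ \hline
\cite{shor86} & $O(\sqrt T)$ & Unif$[0,1]$ & Known $T$\\ \hline
\cite{gr20} & $O(B\sqrt T)$ & Integer sizes & Bin size $B$\\ \hline
\cite{bf20} & $O_F(1)$ & Integer sizes & Known $T$\\ \hline
\cite{rt93} & $O(\sqrt T\log^{3/4}T)$ & General $F$ & Unknown $T$\\ \hline
\cite{ll21} & $(10+o(1))\sqrt T$ & General $F$ & Known $T$\\ \hline
\cite{ll21} & $(12+o(1))\sqrt T$ & Permutation & Known $T$\\ \hline
\cite{djks26} & $O(\OPT^{19/20})$ & Permutation & Known $T$\\ \hline
Theorem \ref{thm:main} & $(0.399+o(1))\sqrt T$ & General $F$ & Sharp for the excess\\ \hline
Theorem \ref{thm:each} & $o(\sqrt T)$ & Each fixed $F$ & $F$ unknown\\ \hline
Theorem \ref{thm:lower} & $\ge\sqrt T/\log^{1+o(1)}T$ & One fixed $F$ & All large $T$\\ \hline
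Theorem \ref{thm:rp} & $(0.461+o(1))\sqrt T$ & Permutation & Known $T$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for online bin packing with random input}
\label{tab}
\end{table}

Table \ref{tab} places our results among the earlier ones, which fall into three groups.

\textbf{Uniform distribution.} For Unif$[0,1]$ and an unknown horizon, the optimal order is $\sqrt{T\log T}$ \citep{shor86,shor91}. With a known horizon, \cite{shor86} obtains $O(\sqrt T)$. This is also the order of the excess of the offline optimum \citep{lueker82}. It leaves open whether the difference between the online and offline costs can be of smaller order.

\textbf{Integer sizes.} When the bin size $B$ and all item sizes are integers, potential-based algorithms attain $O(\sqrt T)$ regret with a constant that depends on $B$ \citep{csirik06,gr20}. \cite{bf20} use the horizon to re-solve the packing problem as the end approaches. Their bound does not grow with $T$, but it depends on the distribution and requires finitely many item types.

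\textbf{General distribution.} \cite{rt89} showed that the centered offline optimum, divided by $\sqrt T$, has a limit law described by a Gaussian process. They later gave an online algorithm with regret $O(\sqrt T\log^{3/4}T)$ \citep{rt93}. The work closest to ours is \cite{ll21}. Their algorithm uses an optimal packing of the items seen so far as a template for equally many new items. They bound its excess, and thereby its regret, by $10\sqrt T+O(\log^3T)$ in the stochastic model, and its regret by $12\sqrt T+O(\log^3T)$ in the random permutation model. To our knowledge these are the best published bounds in terms of $T$ for general sizes.

\subsection{Our Contribution}

We strengthen both theorems of \cite{ll21} without adding any assumption on the sizes.

\begin{itemize}
\item \emph{The sharp constant.} The minimax excess over unknown distributions is
\[
\sqrt{T/(2\pi)}+O(T^{7/16}),
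\]
and the offline optimum has the same worst-case excess to first order (Theorem \ref{thm:main}). In this sense, neither packing online nor having to learn $F$ costs anything at the scale $\sqrt T$.
\item \emph{Regret below $\sqrt T$ for every unknown distribution.} One algorithm, which knows only $T$, attains the sharp constant and has regret $o(\sqrt T)$ for every $F$. Quantitatively, if $r_k$ is its largest regret divided by $\sqrt T$ over $2^k\le T<2^{k+1}$, then $\sum_k r_k/\log k$ is bounded by a universal constant (Theorem \ref{thm:each}). Conversely, every nonincreasing summable sequence can be forced, up to a constant factor, by a single distribution (Theorem \ref{thm:lower}). So the largest regret that a distribution can force at all large horizons is $\sqrt T/\log T$, up to powers of $\log\log T$.
\item \emph{Random permutations.} With a different choice of weights, the algorithm has regret at most $\sqrt{2T/(3\pi)}+O(T^{7/16})$ on every list (Theorem \ref{thm:rp}).
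\end{itemize}

\subsection{Other Literature}

\cite{adks22} give a $(1+\eps)$-competitive algorithm for i.i.d.\ items. \cite{djks26} obtain $\OPT+o(\OPT)$ bins in random order, even for an unknown horizon. Bounds in terms of $\OPT$ are stronger than ours when $\OPT$ is much smaller than $T$. They do not reach the scale $\sqrt T$ for a fixed distribution, where $\OPT$ is linear in $T$. Like these papers, we round sizes by the linear grouping of \cite{fl81}, applied to a sample.

Our rule for opening bins adapts two ideas from online learning. One is the minimax exchange of \cite{aabr09}. The other is the use of a potential defined by a simulated future, as in \cite{rss12}. See \cite{kmps26} for other uses of minimax duality in online algorithms. The correction near the end of the horizon is in the spirit of \cite{bf20}. The splitting into forward and backward martingales in Section \ref{sec:rp} is modeled on \cite{lz88}.

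Section \ref{sec:model} presents the algorithm and the part of the analysis common to both models. Section \ref{sec:stoc} treats the stochastic model, including the lower bound. Section \ref{sec:rp} covers random permutations and running time, and Section \ref{sec:disc} lists what remains open.

\section{Model Setup and Algorithm}\label{sec:model}

Let $\X_T=(X_1,\dots,X_T)$ be the input and $N^\pi(\X_T)$ the number of nonempty bins produced by an algorithm $\pi$. Write $\OPT$ for the optimal number of bins and $\OPT_f$ for the value of the configuration LP. In the stochastic model, put
\[
\Reg^\pi_F(T)=\E[N^\pi(\X_T)-\OPT(\X_T)],\qquad \CE(F)=\lim_{T\to\infty}\E[\OPT(\X_T)]/T .
\]
This limit equals the certainty-equivalent benchmark of \cite{ll21}. In the random permutation model, $F$ denotes the empirical distribution of the adversary's list. Except in Section \ref{sec:lower}, the constants $C$ and those in $O(\cdot)$ are universal. We assume that $T$ exceeds a universal constant; for smaller $T$, each item may be given its own bin.

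\begin{proposition}[\citealp{kk82}]\label{prop:kk}
Any nonempty list $\X$ can be packed in polynomial time into $\OPT_f(\X)+O(\log^2(|\X|+1))$ bins.
\end{proposition}

To \emph{open} a list means to pack it into new bins by Proposition \ref{prop:kk} and to regard each of its entries as a vacant \emph{slot}. A slot can hold one item of at most its size.

We identify a list with its counting measure, and extend $\OPT_f$ to signed measures as follows. An \emph{upper interval} is a set $\Lambda$ of the form $[x,1]$ or $(x,1]$. Let $\|\mu\|=\sup_\Lambda|\mu(\Lambda)|$, and say that $\nu$ \emph{dominates} $\mu$ if $\nu(\Lambda)\ge\mu(\Lambda)$ for all $\Lambda$. Let $\Y$ be the set of nondecreasing $y:[0,1]\to[0,1]$ such that $\sum_jy(x_j)\le1$ whenever $\sum_jx_j\le1$. These are the monotone dual feasible functions. Define
\[
c(\mu)=\sup_{y\in\Y}\langle y,\mu\rangle,\qquad \langle y,\mu\rangle=\int y\,d\mu=\int_0^1\mu(\{y>a\})\,da .
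\]
The function $c$ is nonnegative, convex and positively homogeneous, hence subadditive. The last formula shows that
\begin{equation}\label{eq:lip}
|c(\mu)-c(\mu')|\le\|\mu-\mu'\| .
\end{equation}

\begin{lemma}\label{lem:lp}
Let $\mu$ be a finitely supported signed measure on $(0,1]$.
\begin{enumerate}
\item[(a)] $c(\mu)$ is the least cost of a fractional packing whose slots dominate $\mu$. If $\mu$ is a list, then $c(\mu)=\OPT_f(\mu)$.
\item[(b)] One can compute a list $\nu$ with at most $\|\mu\|+1$ entries that dominates $\mu$ and has $c(\nu)\le c(\mu)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x_1<\dots<x_k$ be the support. Shrinking or deleting slots, we may assume that their sizes lie in the support. The LP then has one constraint for each $[x_j,1]$. Its dual maximizes $\sum_j\alpha_j\mu([x_j,1])$ over $\alpha\ge0$ such that $y(x)=\sum_{x_j\le x}\alpha_j$ belongs to $\Y$. Every member of $\Y$ agrees on the support with such a step function, so the value is $c(\mu)$. If $\mu$ is a list, dominating slots can be fractionally shrunk or deleted until they equal $\mu$, so the value is also $\OPT_f(\mu)$.

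(b) Define $\nu'\ge0$ on the same support by $\nu'([x_j,1])=\max_{i\ge j}\mu([x_i,1])^+$. A nonnegative measure dominates $\mu$ if and only if it dominates $\nu'$. Hence $c(\nu')=c(\mu)$ by (a). Round each $\nu'([x_j,1])$ up to an integer and apply \eqref{eq:lip}.
\end{proof}

Let $S$ consist of $r$ items drawn independently from $F$, or drawn without replacement from a list with empirical distribution $F$. Then
\begin{equation}\label{eq:dkw}
\E\|S-rF\|\le C\sqrt r .
\end{equation}
The first case follows from \cite{dkw56}. For the second, \cite{cs01} give $\E\max_k|\sum_{i\le k}\xi_i|\le C(\E\sum_i\xi_i^2)^{1/2}$ for exchangeable $\xi_i$ with sum zero. Apply this to the centered indicators of the sampled entries of the sorted list.

In the stochastic model, Jensen's inequality, \eqref{eq:lip}, \eqref{eq:dkw} and Proposition \ref{prop:kk} give $Tc(F)\le\E[\OPT(\X_T)]\le Tc(F)+O(\sqrt T)$. In particular,
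\begin{equation}\label{eq:ce}
\CE(F)=c(F),\qquad T\cdot\CE(F)\le\E[\OPT(\X_T)] .
\end{equation}

The \emph{smallest-slot rule} puts each item in the smallest vacant slot that can hold it. If there is none, the item \emph{overflows} into a bin of its own. This rule and the doubling scheme in the next lemma are those of \cite{ll21}. We use them only at the two ends of the horizon.

\begin{lemma}\label{lem:slot}
(a) If the vacant slots dominate a measure $\nu$ and a list $\mu$ arrives in any order, then the smallest-slot rule has at most $\|\mu-\nu\|$ overflows.

(b) In both models, the first $m$ items can be packed online into $m\,c(F)+O(\sqrt m)$ bins in expectation.
\end{lemma}
\begin{proof}
(a) Let $x$ be the largest size of a slot that is still vacant at the end, or $0$ if there is none. Every item of size at most $x$ was put in a slot of size at most $x$. So all slots larger than $x$ hold items larger than $x$, and the number of overflows is at most $\mu((x,1])-\nu((x,1])$.

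(b) Give $X_1$ its own bin. For each $k=1,2,4,\dots$ below $m$, let $r=\min\{k,m-k\}$, open $(X_1,\dots,X_r)$, and pack $X_{k+1},\dots,X_{k+r}$ into these slots. By (a), \eqref{eq:lip} and \eqref{eq:dkw}, this costs $r\,c(F)+O(\sqrt k)$ in expectation. Sum over $k$.
\end{proof}

\paragraph{Parameters.} The algorithm has one parameter $\eps$, where $1/\eps$ is an integer between $32$ and $T^{1/8}$. Set
\[
M=\lceil\sqrt{T/\eps}\,\rceil,\qquad L=\lceil\eps T/M\rceil,\qquad m=ML,\qquad n=T-8m,\qquad T'=T-m .
\]
For large $T$ these satisfy
\begin{equation}\label{eq:par}
T^{7/8}\le\eps T\le m\le2\eps T,\quad n\ge \frac T2,\quad \frac TM\le\sqrt m,\quad \frac Tm\le T^{1/8}\le L,\quad \eps^2L\ge\frac{T^{1/16}}2 .
\end{equation}
There are three phases, of lengths $m$, $n$ and $7m$.

\paragraph{Types.} Break ties between equal sizes by independent uniform labels, so that the items are strictly ordered. The items of ranks $L,2L,\dots,(M-1)L$ among the first $m$ cut this order into $M$ consecutive \emph{types}. Each cut item is the largest member of its type. Let $s_i$ be the size of the $i$-th cut item, and $s_M=1$. A slot of type $i$ has size $s_i$. We identify $v\in\R^M$ with the measure $\sum_iv_i\delta_{s_i}$, write $e_i$ for the unit vectors, and put
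\[
u=(1/M,\dots,1/M),\qquad P=\Big\{p\in\R^M:\ \sum_ip_i=1,\ \ |p_i-1/M|\le\eps/M\text{ for all }i\Big\}.
\]
For $v\ge0$, let $[v]$ be the integer vector with tail sums $\lceil\sum_{i\ge j}v_i\rceil$. Then $[v]\ge0$, $|[v]_i-v_i|\le1$ for all $i$, and $\|[v]-v\|\le1$.

\paragraph{Orders.} Let $I_t$ be the type of item $m+t$, and let $S_t=\sum_{j\le t}e_{I_j}$. At step $t$ of the second phase, the algorithm places a fractional \emph{order} for slots,
\[
b_t=f_t+w_tz_t,\qquad z_t\in P,
\]
where
\begin{equation}\label{eq:weights}
(w_t,f_t)=\begin{cases}(1,\,0)&\text{in the stochastic model},\\[2pt] \big(1-\frac{t-1}{T'},\ \frac{S_{t-1}}{T'}\big)&\text{in the random permutation model}.\end{cases}
\end{equation}
Let $D_t=\sum_{j\le t}w_j(e_{I_j}-z_j)$. In the stochastic model this is arrivals minus orders. Let $J_1,\dots,J_n$ be independent uniform types, independent of everything else, and define
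\begin{align}
\Phi_t(D)&=\E_J\,c\Big(mu+D+(1+\eps)\sum_{j=t+1}^nw_j(e_{J_j}-u)\Big),\label{eq:phi}\\
H_t(z,p)&=c(f_t+w_tz)-c(f_t+w_tp)+\sum_{i=1}^Mp_i\,\Phi_t\big(D_{t-1}+w_t(e_i-z)\big).\label{eq:game}
\end{align}
The potential $\Phi_t$ forecasts the cost of a final purchase that corrects the discrepancy $D$ and also provides for $m$ further items. Thus $H_t(z,p)$ is the present and forecast cost of choosing $z$ when the next type has law $p$, less the benchmark cost under that law.

\begin{algorithm}[ht!]
\caption{Minimax Ordering Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$ and parameter $\eps$.
\State \textbf{Phase I.} Pack the first $m$ items by Lemma \ref{lem:slot}(b). Use them to define the types.
\State \textbf{Phase II.} Open $5mu$, that is, $5L$ slots of each type.
\For{$t=1,\dots,n$}
\State Choose $z_t\in\arg\min_{z\in P}\max_{p\in P}H_t(z,p)$ and record the order $b_t=f_t+w_tz_t$.
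\State Put item $m+t$ in a vacant slot of type $I_t$, or in its own bin if there is none.
\If{$m$ divides $t$, or $t=n$}
\State Open $[v]$, where $v$ is the sum of the orders recorded since the last opening.
\EndIf
\EndFor
\State \textbf{Phase III.} Let $A\in\mathbb Z^M$ count all slots opened in Phase II.
\State Open the list given by Lemma \ref{lem:lp}(b) for the signed measure $S_n+7mu-A$.
\State Pack the last $7m$ items into the vacant slots of Phases II and III by the smallest-slot rule.
\end{algorithmic}
\end{algorithm}

From now on $\pi$ denotes Algorithm \ref{alg}.

\subsection{The Ordering Game}

Phase I locates the law of the types only within $P$. This is far too coarse for a plug-in estimate to be accurate to $o(\sqrt T)$ bins. The next lemma shows why it is nevertheless enough.

\begin{lemma}\label{lem:game}
(a) Let $p\in P$, let $\psi:\R^M\to\R$ be convex, and let $J$ be a uniform type. Then
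\[
\sum_ip_i\,\psi(e_i-p)\le\E\,\psi\big((1+\eps)(e_J-u)\big).
\]
(b) At every step, $\max_{p\in P}H_t(z_t,p)\le\Phi_{t-1}(D_{t-1})$.
\end{lemma}
\begin{proof}
(a) Draw $I$ from $p$. Given $I$, draw $J$ from $u+(e_I-p)/(1+\eps)$, which is a probability vector because $p\le(1+\eps)u$. Then $J$ is uniform and $\E[(1+\eps)(e_J-u)\mid I]=e_I-p$. Apply Jensen's inequality.

(b) The function $H_t$ is continuous and convex in $z$. It is concave in $p$, since $-c$ is concave and the last term of \eqref{eq:game} is linear in $p$. The set $P$ is compact and convex. By the minimax theorem, followed by the choice $z=p$,
\[
\min_{z\in P}\max_{p\in P}H_t(z,p)=\max_{p\in P}\min_{z\in P}H_t(z,p)\le\max_{p\in P}\sum_ip_i\,\Phi_t\big(D_{t-1}+w_t(e_i-p)\big).
\]
By (a) and \eqref{eq:phi}, the right side is at most $\Phi_{t-1}(D_{t-1})$.
\end{proof}

\subsection{Analysis of the Packing Dynamic}

Let $\mathcal F_t$ be the history up to item $m+t$, and let $p_t$ be the law of $I_t$ given $\mathcal F_{t-1}$. In the stochastic model $p_t=p_1$. In the random permutation model we may attach the labels to the list in advance and condition on them. Then $p_t=(T'p_1-S_{t-1})/(T'-t+1)$ is the type distribution of the items yet to arrive. In both models, \eqref{eq:weights} gives
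\begin{equation}\label{eq:mean}
f_t+w_tp_t=p_1 .
\end{equation}
Let $\mathcal E$ be the event that $p_t\in P$ for $1\le t\le n$ and $S_t/t\in P$ for $m\le t\le n$.

\begin{lemma}\label{lem:good}
In both models, $\prob(\mathcal E^c)=O(T^{-2})$, $\ \E\|u-F\|=O(m^{-1/2})$, and $T\,\E\|p_1-F\|=O(\sqrt m)$.
\end{lemma}
\begin{proof}
Fix $k\ge m$ arrival times after Phase I, and sort these $k$ later items together with the $m$ initial items. The positions of the initial items form a uniformly random $m$-subset. Hence the numbers of later items in the $m+1$ gaps are exchangeable. A type consists of $\ell\in\{L,L+1\}$ gaps. So the number of later items of that type has the same law as the number $Q$ of later items preceding the $\ell$-th smallest initial item.

If $Q>(1+\eps)k/M$, then the first $\ell+\lfloor(1+\eps)k/M\rfloor$ positions contain fewer than $\ell$ initial items. If $Q<(1-\eps)k/M$, then the first $\ell+\lfloor(1-\eps)k/M\rfloor$ positions contain at least $\ell$. These two counts are hypergeometric, with means $L\pm\eps Lk/(m+k)+O(1)$. Since $k/(m+k)\ge1/2$, the Chernoff bound for sampling without replacement \citep{hoeffding63} gives each event probability $\exp(-\Omega(\eps^2L))$. By \eqref{eq:par} and a union bound over types, the type distribution of the $k$ items lies in $P$ with probability $1-O(T^{-3})$, uniformly in $k$.

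This applies to each $S_t/t$ with $t\ge m$, and to each $p_t$ in the random permutation model. In the stochastic model it applies to $p_1$ by letting $k\to\infty$, using the law of large numbers and the closedness of $P$. A union bound over $t$ proves the first claim.

Now round each item up to the size $s_i$ of its type. An item enters an upper interval $\Lambda$ through this rounding only if its type is the first one with $s_i\in\Lambda$. So rounding moves a distribution, in the norm $\|\cdot\|$, by at most the largest mass of a type. If $F_m$ is the empirical distribution of the initial items, then $\|u-F_m\|\le1/M$, and \eqref{eq:dkw} gives the second claim.

Likewise, on $\mathcal E$ we have $\|p_1-F'\|\le2/M$, where $F'$ is the law of $X_{m+1}$ given $\mathcal F_0$. Depending on the model, $F'=F$ or $F'-F=(m/T')(F-F_m)$. The third claim follows from \eqref{eq:dkw} and $T/M\le\sqrt m$.
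\end{proof}

\begin{proposition}\label{prop:count}
In both models,
\[
\E[N^\pi(\X_T)]\le6m\,c(F)+\E\Big[\sum_{t=1}^nc(b_t)+c\Big(2mu+\sum_{t=1}^n(e_{I_t}-b_t)\Big)\Big]+O(\sqrt m).
\]
\end{proposition}
\begin{proof}
Since $N^\pi\le T$ and $c\ge0$, it suffices to count bins on $\mathcal E$.

We first show that every item of Phase II finds a slot. The first $m$ steps bring at most $(1+\eps)L$ items of any type, and the initial stock covers them. Let $t>m$. All orders are nonnegative, and $b_j\in P$ for $j>m$, because $b_j$ is a convex combination of $z_j$ and $S_{j-1}/(j-1)$. All orders with $j\le t-m$ have been opened before step $t$, in at most $T/m$ batches. So the number of slots of any given type opened by then is at least
\[
5L+(1-\eps)\frac{t-2m}M-\frac Tm\ \ge\ (1-\eps)\frac tM+2L\ \ge\ (1+\eps)\frac tM .
\]
Here we used $T/m\le L$ and $\eps T/M\le L$. On $\mathcal E$, the right side is at least the number of items of that type in steps $1,\dots,t$.

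The vacant slots at the end of Phase II are therefore $A-S_n$. After the final purchase, the vacant slots dominate $7mu$. By Lemma \ref{lem:slot}(a), \eqref{eq:dkw} and Lemma \ref{lem:good}, the overflows of Phase III contribute $O(\sqrt m)$ in expectation.

It remains to count Phase I and the opened bins. Phase I costs $m\,c(F)+O(\sqrt m)$ in expectation. Apart from the additive term in Proposition \ref{prop:kk}, the initial stock costs $5m\,\E c(u)\le5m\,c(F)+O(\sqrt m)$. A batch costs at most one plus the sum of $c(b_t)$ over its orders. Since $\|A-5mu-\sum_tb_t\|\le T/m$, the final purchase costs at most
\[
c\Big(2mu+\sum_t(e_{I_t}-b_t)\Big)+T/m+1 .
\]
All rounding terms, including those from Proposition \ref{prop:kk}, total $O((T/m)\log^2T)=O(\sqrt m)$.
\end{proof}

\begin{corollary}\label{cor:common}
Let $R=\sum_{t=1}^n\big((1-w_t)e_{I_t}-f_t\big)$. In both models,
\[
\E[N^\pi(\X_T)]\le(T-2m)\,c(F)+\E\,\Phi_0(0)+\E\,c(mu+R)+O(\sqrt m).
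\]
\end{corollary}
\begin{proof}
By \eqref{eq:mean} and Lemma \ref{lem:game}(b),
\begin{equation}\label{eq:drift}
\E[c(b_t)-c(p_1)+\Phi_t(D_t)\mid\mathcal F_{t-1}]=H_t(z_t,p_t)\le\Phi_{t-1}(D_{t-1})+C\,\mathbf 1\{p_t\notin P\}.
\end{equation}
When $p_t\notin P$, the inequality follows from \eqref{eq:lip}, since two probability vectors are at distance at most one. Summing over $t$ and using Lemma \ref{lem:good},
\[
\E\Big[\sum_tc(b_t)+c(mu+D_n)\Big]\le n\,\E c(p_1)+\E\Phi_0(0)+O(1)\le n\,c(F)+\E\Phi_0(0)+O(\sqrt m).
\]
Finally, $2mu+\sum_t(e_{I_t}-b_t)=(mu+D_n)+(mu+R)$. Apply subadditivity in Proposition \ref{prop:count}, and note that $6m+n=T-2m$.
\end{proof}

\section{Analysis for Stochastic Model}\label{sec:stoc}

We express the offline and online costs through one monotone function, evaluated at two different points. Its largest value gives the sharp constant, and its decrements bound the regret.

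\subsection{A Gaussian Benchmark}

\begin{definition}
Let $B$ be a standard Brownian bridge on $[0,1]$. For $y\in\Y$ and $s\ge0$, put
\begin{gather*}
G_F(y)=\int_0^1B\big(F(\{y>a\})\big)\,da,\qquad \Delta_F(y)=c(F)-\langle y,F\rangle,\\
\phi_F(s)=\E\sup_{y\in\Y}\big\{G_F(y)-s\,\Delta_F(y)\big\}.
\end{gather*}
\end{definition}

This is a finite-horizon counterpart of the Gaussian limit of \cite{rt89}. Since $\Delta_F\ge0$, $\inf_y\Delta_F(y)=0$ and $\E G_F(y)=0$, the function $\phi_F$ is nonincreasing, and $0\le\phi_F\le\E\max|B|\le C$. It follows that
\[
\sigma\phi_F(s/\sigma)=\E\sup_y\{\sigma G_F(y)-s\Delta_F(y)\}
\]
is nondecreasing and $C$-Lipschitz in $\sigma>0$. We write $K=\sup_{v\ne v'}|B(v)-B(v')|/|v-v'|^{1/3}$. This random variable has finite moments of all orders.

We need the strong approximation theorem for the sequential empirical process. The form below is obtained by integrating its tail bound.

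\begin{proposition}[\citealp{kmt75}]\label{prop:kmt}
One can construct independent uniform variables $U_1,U_2,\dots$ and independent Brownian bridges $B_1,B_2,\dots$ on a common probability space so that, for every $r\ge1$,
\[
\E\max_{k\le r}\ \sup_{v\in[0,1]}\Big|\sum_{t\le k}\big(\mathbf 1\{U_t\le v\}-v-B_t(v)\big)\Big|\le C\log^2(r+1).
\]
\end{proposition}

\begin{lemma}\label{lem:gauss}
Let $Z_1,\dots,Z_r$, with $r\le T$, be independent with law $F'$. Let $\lambda_1,\dots,\lambda_r\in(0,2]$ be a monotone sequence, and let $\sigma^2=\sum_t\lambda_t^2$. For every $s\ge0$,
\[
\Big|\E\,c\Big(sF+\sum_t\lambda_t(\delta_{Z_t}-F')\Big)-s\,c(F)-\sigma\phi_F(s/\sigma)\Big|\le C\log^2T+C\sigma\|F'-F\|^{1/3}.
\]
\end{lemma}
\begin{proof}
Take $Z_t$ to be the $(1-U_t)$-quantile of $F'$. For an upper interval $\Lambda$, the event $Z_t\in\Lambda$ is then $U_t\le F'(\Lambda)$ or $U_t<F'(\Lambda)$. Proposition \ref{prop:kmt} covers both forms, since the bridges are continuous. Write $\sum_t\lambda_tB_t=\sigma B$, where $B$ is again a Brownian bridge. Summation by parts and the monotonicity of $\lambda_t$ give
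\[
\E\sup_\Lambda\Big|\sum_t\lambda_t(\delta_{Z_t}-F')(\Lambda)-\sigma B(F'(\Lambda))\Big|\le C\log^2T .
\]
Also $|B(F'(\Lambda))-B(F(\Lambda))|\le K\|F'-F\|^{1/3}$. Integrate over the level sets $\Lambda=\{y>a\}$ and take the supremum over $y$. The result follows because $\E\sup_y\{s\langle y,F\rangle+\sigma G_F(y)\}=s\,c(F)+\sigma\phi_F(s/\sigma)$.
\end{proof}

\begin{corollary}\label{cor:gauss}
(a) In the stochastic model,
\[
\E[\OPT(\X_T)]=T\cdot\CE(F)+\sqrt T\,\phi_F(\sqrt T)+O(\log^2T).
\]
(b) In both models, let $(\lambda_t)$ be a deterministic monotone sequence of at most $n$ numbers in $(0,1]$ with $\sum_t\lambda_t^2\le\sigma^2\le T$. Then
\[
\E\,c\Big(mu+(1+\eps)\sum_t\lambda_t(e_{J_t}-u)\Big)\le m\,c(F)+\sigma\,\phi_F(\eps\sqrt T)+O(\sqrt m).
\]
\end{corollary}
\begin{proof}
For (a), apply Lemma \ref{lem:gauss} with $F'=F$, $s=r=T$ and unit weights, and use Proposition \ref{prop:kk}.

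For (b), replacing the term $mu$ by $mF$ costs $m\,\E\|u-F\|=O(\sqrt m)$. Condition on Phase I and apply Lemma \ref{lem:gauss} with $F'=u$ and $s=m$. By Lemma \ref{lem:good} and Jensen's inequality, the expected error is $O(\log^2T+\sqrt T\,m^{-1/6})$. This is $O(\sqrt m)$ because $m\ge T^{3/4}$. The weights have Euclidean norm at most $(1+\eps)\sigma$, so the Gaussian term is at most $\sigma\phi_F(m/\sigma)+C\eps\sqrt T$. Finally, $m/\sigma\ge\eps\sqrt T$ and $\eps\sqrt T\le\sqrt m$.
\end{proof}

\subsection{The Worst Case of the Benchmark}

\begin{proposition}\label{prop:kappa}
For every $F$ and $s>0$, we have $\phi_F(s)\le1/\sqrt{2\pi}+Cs^{-1/2}$. For $F=\mathrm{Unif}(1/3,2/3)$, we have $\phi_F(s)\ge1/\sqrt{2\pi}$ for all $s$.
\end{proposition}
\begin{proof}
Let $\Y^*$ consist of the $y\in\Y$ with $y(x)+y(1-x)=1$ for all $x$. Every $y\in\Y$ lies below some $y^*\in\Y^*$. This is a known property of dual feasible functions \citep{cn07}, and we recall the argument.

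Let $h(x)=\sup\{\sum_jy(x_j):\sum_jx_j\le x\}$. Then $h\ge y$ is nondecreasing and superadditive, and $h(1)\le1$. Put $y^*(x)=h(x)$ for $x<1/2$, $y^*(1/2)=1/2$, and $y^*(x)=1-h(1-x)$ for $x>1/2$. This function is nondecreasing and at least $h$. A bin whose items are all below $1/2$ has $y^*$-value at most $h(1)$. A bin with two items of size $1/2$ has value one. Any other bin has exactly one item $x\ge1/2$, and its value is at most $y^*(x)+h(1-x)\le1$. So $y^*\in\Y^*$.

Let $\delta=\langle y^*-y,F\rangle$, and note that $0\le\delta\le\Delta_F(y)$. By Jensen's inequality,
\[
G_F(y)-G_F(y^*)\le K\int_0^1\big(F(\{y^*>a\})-F(\{y>a\})\big)^{1/3}da\le K\delta^{1/3}.
\]
Since $K\delta^{1/3}-s\delta\le K^{3/2}s^{-1/2}$, we obtain
\begin{equation}\label{eq:sym}
\phi_F(s)\le\E\sup_{y\in\Y^*}G_F(y)+Cs^{-1/2}.
\end{equation}

For an upper interval $\Lambda\subseteq(1/2,1]$, with reflection $1-\Lambda$, define
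\[
Z(\Lambda)=B(F(\Lambda))+B(1-F(1-\Lambda)),\qquad \tau(\Lambda)=F(\Lambda)+F(1-\Lambda)\le1 .
\]
Let $y\in\Y^*$ and $\Lambda_a=\{y>1/2+a\}$. Then $\{y<1/2-a\}=1-\Lambda_a$, and therefore
\[
G_F(y)=\int_0^{1/2}Z(\Lambda_a)\,da\le\tfrac12\sup_\Lambda Z(\Lambda).
\]
If $\Lambda\subseteq\Lambda'$, then $Z(\Lambda')-Z(\Lambda)$ is the difference of the increments of $B$ over two nonoverlapping intervals. Their lengths $\alpha,\beta$ satisfy $\alpha+\beta=\tau(\Lambda')-\tau(\Lambda)$. The variance of this difference is
\[
\alpha+\beta-(\alpha-\beta)^2\le\tau(\Lambda')-\tau(\Lambda).
\]
So the increments of $Z$ have no larger variance than those of $W(\tau(\cdot))$, where $W$ is a standard Brownian motion. The Sudakov--Fernique inequality gives $\E\sup Z\le\E\max_{[0,1]}W=\sqrt{2/\pi}$. With \eqref{eq:sym}, this proves the upper bound.

The lower bound follows the classical random walk argument for symmetric distributions; compare \cite{lueker82}. Let $F=\mathrm{Unif}(1/3,2/3)$. For $0<r<1/6$, let $y_r$ equal $0$ below $1/2-r$, equal $1$ above $1/2+r$, and equal $1/2$ in between. A bin holds at most two items of positive value, and an item of value one excludes any other. So $y_r\in\Y$. Symmetry of $F$ gives $c(F)\le1/2=\langle y_r,F\rangle$, so $\Delta_F(y_r)=0$. Moreover $G_F(y_r)=\frac12(B(v)+B(1-v))$ with $v=1/2-3r$. The process $B(v)+B(1-v)$ on $(0,1/2)$ has the law of $W(2v)$. Hence $\phi_F(s)\ge\frac12\sqrt{2/\pi}$.
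\end{proof}

\subsection{Regret Analysis for Stochastic Model}

\begin{theorem}[Sharp constant]\label{thm:main}
For every distribution $F$, Algorithm \ref{alg} satisfies
\begin{align}
\Reg_F^\pi(T)\le\E[N^\pi(\X_T)]-T\cdot\CE(F)&\le\sqrt{\frac T{2\pi}}+C\sqrt{\eps T},\label{eq:uniform}\\
\Reg^\pi_F(T)&\le\sqrt T\,\big(\phi_F(\eps\sqrt T)-\phi_F(\sqrt T)\big)+C\sqrt{\eps T}.\label{eq:oracle}
\end{align}
For $\eps=1/\lfloor T^{1/8}\rfloor$, the error term is $O(T^{7/16})$. Conversely, for $F=\mathrm{Unif}(1/3,2/3)$, every algorithm, online or offline, uses at least $T\cdot\CE(F)+\sqrt{T/(2\pi)}-O(\log^2T)$ bins in expectation.
\end{theorem}
\begin{proof}
In the stochastic model $R=0$, and $\E\,c(mu)\le m\,c(F)+O(\sqrt m)$. Corollary \ref{cor:common} and Corollary \ref{cor:gauss}(b) with $\sigma=\sqrt T$ give
\[
\E[N^\pi(\X_T)]\le T\cdot\CE(F)+\sqrt T\,\phi_F(\eps\sqrt T)+O(\sqrt{\eps T}).
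\]
Subtracting Corollary \ref{cor:gauss}(a) gives \eqref{eq:oracle}. Proposition \ref{prop:kappa} and \eqref{eq:ce} give \eqref{eq:uniform}, because $\sqrt T(\eps\sqrt T)^{-1/2}\le\sqrt{\eps T}$ when $\eps\ge T^{-1/4}$. The converse follows from Corollary \ref{cor:gauss}(a) and Proposition \ref{prop:kappa}.
\end{proof}

A bounded monotone function cannot drop substantially at many scales. This turns \eqref{eq:oracle} into a bound below $\sqrt T$.

\begin{theorem}[Upper bound for each distribution]\label{thm:each}
Run Algorithm \ref{alg} with $\eps=\lfloor\log_2T\rfloor^{-4}$. For a distribution $F$, let $r_k=\max\{\Reg_F^\pi(T)/\sqrt T:\ 2^k\le T<2^{k+1}\}$. Then
\[
\Reg^\pi_F(T)=o(\sqrt T)\qquad\text{and}\qquad\sum_{k\ge2}\frac{r_k}{\log k}\le C,
\]
where $C$ does not depend on $F$. In particular, $\liminf_{T\to\infty}\Reg_F^\pi(T)\log T/\sqrt T=0$, and $r_k\le(\log k)/k$ for all $k$ outside a set of density zero.
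\end{theorem}
\begin{proof}
Let $\delta_j=\phi_F(2^{j/2})-\phi_F(2^{(j+1)/2})$. These numbers are nonnegative, and $\sum_j\delta_j\le C$. Put $\ell_k=\lceil8\log_2k\rceil$. For $k$ above a universal constant we have $\ell_k\le k/2$, and \eqref{eq:oracle} gives
\[
0\le r_k\le\phi_F(2^{k/2}k^{-4})-\phi_F(2^{(k+1)/2})+\frac C{k^2}\le\sum_{j=k-\ell_k}^k\delta_j+\frac C{k^2}.
\]
The right side tends to zero. A given $\delta_j$ appears only when $j\le k\le j+\ell_{2j}$. Its total coefficient in the resulting bound on $\sum_kr_k/\log k$ is thus at most $(\ell_{2j}+1)/\log j=O(1)$. The remaining values of $k$ contribute $O(1)$. This proves the bound on the series.

Since $\sum_k1/(k\log k)$ diverges, $\liminf_kkr_k=0$. The integers $k$ with $r_k>(\log k)/k$ have a finite sum of reciprocals, so they have density zero.
\end{proof}

This choice of $\eps$ also attains the sharp constant in \eqref{eq:uniform}. When $\phi_F$ converges quickly, the smallest $\eps$ gives a polynomial gain, as in the next case.

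\begin{corollary}
If $F$ is symmetric about $1/2$, as $\mathrm{Unif}[0,1]$ is, then Algorithm \ref{alg} with $\eps=1/\lfloor T^{1/8}\rfloor$ has regret $O(T^{7/16})$.
\end{corollary}
\begin{proof}
Every $y\in\Y^*$ has $\langle y,F\rangle=1/2=c(F)$. Thus $\phi_F(\sqrt T)\ge\E\sup_{\Y^*}G_F$. Combine this with \eqref{eq:sym} and \eqref{eq:oracle}.
\end{proof}

\subsection{A Lower Bound at Every Horizon}\label{sec:lower}

Notation in this subsection is local, and constants may depend on the sequence $(a_k)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(a_k)$ be positive, nonincreasing and summable. There are a distribution $F$ and a constant $c_0>0$ such that, for all sufficiently large $T$, every randomized online algorithm that knows $F$ and $T$ has regret at least $c_0a_k\sqrt T$, where $k=\lceil\frac12\log_2T\rceil$.
\end{theorem}

Taking $a_k=1/(k\log^2(k+1))$ gives regret $\Omega(\sqrt T/(\log T(\log\log T)^2))$. The construction has one rare size for each scale of $T$. About $\sqrt T$ items of that size arrive, and the right way to pack them depends on the last one percent of the input.

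\begin{proof}
\emph{Step 1: sizes.} Adding $j^{-2}$ to $a_j$, we may assume $a_j\ge j^{-2}$. Choose $\gamma$ with $\gamma\sum_ja_j=1/100$. Fix an even integer $g_1\ge\max\{200,4/\gamma\}$ and set $g_j=g_1j^2$. Let $d_j$ be $7/8+\gamma\sum_{i\ge j}a_i$ rounded up to a multiple of $2/g_j$. Put $x_j=-2d_j$ and $x_\infty=-7/4$. Then
\begin{equation}\label{eq:gap}
7/8<d_j<0.9,\qquad -1.8<x_1<x_2<\dots<x_\infty,\qquad x_{j+1}-x_j\ge\gamma a_j .
\end{equation}
A \emph{small} item with \emph{offset} $v\in[-2,1]$ has size $1/3+v/100$. Any two small items fit in a bin, three fit exactly when their offsets sum to at most zero, and four never fit. A \emph{large} item has size $2/3-x_\infty/100$. It can share its bin only with one small item, of offset at most $x_\infty$.

\emph{Step 2: filler patterns.} Let $V_j=\{i/g_j:i\in\mathbb Z,\ |i|\le g_j/2\}\cup\{1\}$. A \emph{pattern} is a triple from $V_j$ with sum zero, repetitions allowed, or the pair $(1,1)$. Let $\mathcal Q_j\subset\R^{V_j}$ be the set of count vectors of the patterns, so $|\mathcal Q_j|=O(g_j^2)$. For $\xi\in\R^{V_j}$, let $|\xi|_*$ be the least $\ell_1$ norm of the coefficients in a representation of $\xi$ as a real combination of patterns. We claim that
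\begin{equation}\label{eq:span}
|\xi|_*\le4g_j\|\xi\|_1 .
\end{equation}
Write $g=g_j$, and let $e_i$ be the unit vector at offset $i/g$. The vectors $3e_0$, $2e_g$, $e_g+2e_{-g/2}$ and $e_i+e_{-i}+e_0$ are patterns. Hence $e_0$, $e_g$ and $e_{-g/2}$ have norm at most one, and $|e_i+e_{-i}|_*\le2$. For $1\le i<g/2$,
\[
e_{i+1}-e_i-e_1=(e_{i+1}+e_{-i-1}+e_0)-(e_i+e_1+e_{-i-1})-e_0
\]
has norm at most three. It follows that $|e_i-ie_1|_*\le3|i|$ for $1\le|i|\le g/2$. Taking $i=-g/2$ gives $|e_1|_*\le4$. Thus $|e_i|_*\le7|i|\le4g$, which proves \eqref{eq:span}.

\emph{Step 3: the distribution.} For each index $j\ge1$, the distribution $F$ has three kinds of small items:
\begin{itemize}
\item \emph{light} items, with offset $x_j$ and probability $\alpha2^{-j}$;
\item \emph{partners}, with offset $d_j$ and probability $3\alpha2^{-j}$;
\item \emph{fillers}, with offsets in $V_j$ and vector of probabilities $36g_j\alpha2^{-j}\sum_{Q\in\mathcal Q_j}Q$.
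\end{itemize}
The index of a filler is an auxiliary mark, which may be shown to the algorithm. Choose $\alpha>0$ so that these probabilities sum to $1/2$. Give probability $1/4$ to large items, and $1/4$ to light items of index $\infty$ and offset $x_\infty$.

Let $n_j=\alpha2^{-j}T$, so that $n_k=\Theta(\sqrt T)$. Let $j^*=\lfloor\frac23\log_2T\rfloor$ and $T_1=\lceil0.99T\rceil$. Call the input \emph{typical} if the following hold.
\begin{enumerate}
\item[(i)] For each kind, offset and index $j\le j^*$, the number of items is within a factor $1\pm T^{-1/12}$ of its mean.
\item[(ii)] At most $T^{2/5}$ items have a finite index above $j^*$.
\item[(iii)] At least $0.9n_k$ light items of index $k$ arrive by time $T_1$, and at most $0.1n_k$ partners of index at least $k$ arrive after $T_1$.
\end{enumerate}
Condition (i) concerns polylogarithmically many counts, each with mean $\Omega(T^{1/3})$. The count in (ii) has mean $T^{1/3}\log^{O(1)}T$. The counts in (iii) have means asymptotic to $0.99n_k$ and $0.06n_k$. By the Chebyshev and Markov inequalities, the input is typical with probability $1-o(1)$.

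\emph{Step 4: prices.} Fix $\theta\in[x_1,x_\infty]$. For a small item of offset $v$, let $h=\min\{v,\theta\}$ if the item is light, and $h=v$ otherwise. Give it the price $1/3+h/6$. Give each large item the price $2/3-\theta/6$. Define the \emph{loss} of a bin as $6(1-\text{total price of its items})$. The possible losses are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
one small & two small & three small & large alone & large and light of offset $v$\\ \hline
$4-h$ & $2-\sum h$ & $-\sum h$ & $2+\theta$ & $(\theta-v)^+$
\end{tabular}
\end{center}
All are nonnegative. The number of bins in any packing equals the total price of the items plus one sixth of the total loss.

Let $\Xi$ be the number of large items minus the number of light items of index $\infty$. For $j\in\{k-1,k+1\}$, let $\mathcal S_j$ be the event $1.2n_j\le\Xi\le1.8n_j$. We show that a typical input in $\mathcal S_j$ has a packing with loss $O(T^{2/5})$ at $\theta=x_j$.

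There are $(1+o(1))n_j$ light items of finite index above $j$, and $(2+o(1))n_j$ of finite index at least $j$. So we can pair the large items with all light items of index above $j$, including $\infty$, and with some of index $j$. Pack each remaining light item with two partners of its own index, which is possible by (i). Pack each remaining partner of index $i\le j^*$ with two fillers of index $i$ and offset $-d_i/2\in V_i$. All these bins have loss zero.

The last operation asks for at most $8n_i$ fillers of index $i$. After subtracting them, the count vector of these fillers is
\[
36g_in_i\sum_{Q\in\mathcal Q_i}Q+\xi,\qquad \|\xi\|_1\le8n_i+O(T^{-1/12}g_i^3n_i)\le9n_i .
\]
By \eqref{eq:span}, this is a nonnegative combination of patterns. In particular, the requested fillers exist. Rounding the coefficients down packs all but $O(g_i^2)$ of the remaining fillers into bins of loss zero. By (ii), only $O(T^{2/5})$ items are left over in total, and we give each its own bin.

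Consequently, on typical inputs in $\mathcal S_j$, any algorithm's packing into $N$ bins satisfies
\begin{equation}\label{eq:loss}
N-\OPT\ge\tfrac16\,(\text{its total loss at }\theta=x_j)-O(T^{2/5}).
\end{equation}

\emph{Step 5: the decision that cannot be postponed.} At time $T_1$, call a light item of index $k$ \emph{committed} if its bin contains another small item. Assume that the input is typical.

If at least $0.4n_k$ items are committed, take $j=k-1$. At $\theta=x_{k-1}$, a final bin with a committed item has loss at least $x_k-x_{k-1}\ge\gamma a_k$ if it holds three small items, and more than one if it holds two. There are at least $0.4n_k/3$ such bins.

Otherwise take $j=k+1$. At least $0.5n_k$ light items of index $k$ are uncommitted, and they lie in distinct bins. By (iii), at least $0.4n_k$ of these bins never receive a partner of index at least $k$. Consider the final loss of such a bin at $\theta=x_{k+1}$. If it holds a large item, the loss is $x_{k+1}-x_k\ge\gamma a_k$. If it holds only one or two small items, the loss exceeds one. If it holds offsets $x_k,v,v'$ with $v\le v'$, feasibility gives $v\le d_k$. As it has no partner of index at least $k$, this forces $v\le1/2$. The loss is then at least $2d_k-3/2\ge1/4\ge\gamma a_k$.

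In both cases the total loss at $\theta=x_j$ is at least $0.1\gamma a_kn_k$, and $j$ is determined at time $T_1$. With probability at least $3/4$, the first $T_1$ items contribute at most $2\sqrt T$ to $\Xi$ in absolute value. The contribution of the later items is independent of this history and is a sum of $\Theta(T)$ i.i.d.\ centered variables of variance $1/2$. The event $\mathcal S_j$ then asks it to lie in an interval of length $\Theta(\sqrt T)$ at distance $O(\sqrt T)$ from zero. By the central limit theorem, $\prob(\mathcal S_j)$ is bounded below by a positive constant that does not depend on the algorithm or on large $T$.

Atypical inputs have probability $o(1)$, and $N\ge\OPT$ always. Since $a_k\ge k^{-2}$, the error in \eqref{eq:loss} is $o(a_k\sqrt T)$. The theorem follows.
\end{proof}

\section{Random Permutation Model and Approximate Algorithms}\label{sec:rp}

\subsection{Random Permutation Model}

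Here the law $p_t$ of the next type drifts, and paying $c(p_t)$ at each step could lose a multiple of $\sqrt T$. The weights \eqref{eq:weights} remove this drift through \eqref{eq:mean}. What they add is the term $R$ in Corollary \ref{cor:common}. This term does not depend on the algorithm's choices, and it is a martingale in reversed time.

\begin{proposition}\label{prop:back}
In the random permutation model,
\[
\E\,c(mu+R)\le m\,c(F)+\sqrt{T/3}\;\phi_F(\eps\sqrt T)+O(\sqrt m).
\]
\end{proposition}
\begin{proof}
Since $(t-1)e_{I_t}-S_{t-1}=te_{I_t}-S_t$, we have $R=R_0$, where
\[
R_t=\sum_{j=t+1}^n\frac j{T'}\Big(e_{I_j}-\frac{S_j}j\Big).
\]
Let $\tilde S_t=S_t-tp_1$. Summation by parts gives
\[
T'(R_0-R_m)=m\tilde S_m-\sum_{t<m}\tilde S_t-\sum_{t\le m}\tilde S_t .
\]
Conditionally on Phase I, \eqref{eq:dkw} applies to the rounded list of the remaining items and gives $\E\|\tilde S_t\|\le C\sqrt t$. Hence $\E\|R_0-R_m\|=O(\sqrt m)$, and it suffices to bound $\E\,c(mu+R_m)$.

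Let $\mathcal G_t$ be generated by $\mathcal F_0$, $S_t$ and $I_{t+1},\dots,I_n$. Then $R_t$ is $\mathcal G_t$-measurable. By exchangeability, $I_t$ has law $S_t/t$ given $\mathcal G_t$. For $m\le t\le n$, define the convex function
\[
\Psi_t(D)=\E_J\,c\Big(mu+D+(1+\eps)\sum_{j=m+1}^t\frac j{T'}(e_{J_j}-u)\Big).
\]
For $m<t\le n$, Lemma \ref{lem:game}(a) and \eqref{eq:lip} give
\[
\E[\Psi_{t-1}(R_{t-1})\mid\mathcal G_t]\le\Psi_t(R_t)+C\,\mathbf 1\{S_t/t\notin P\}.
\]
Summing and using Lemma \ref{lem:good}, we get $\E\,c(mu+R_m)=\E\Psi_m(R_m)\le\E\Psi_n(0)+O(1)$. Finally,
\begin{equation}\label{eq:third}
\sum_{j=1}^{T'}(j/T')^2\le T'/3+1\le T/3,
\end{equation}
so Corollary \ref{cor:gauss}(b) applies with $\sigma=\sqrt{T/3}$.
\end{proof}

\begin{theorem}[Upper bound for random permutations]\label{thm:rp}
For every list of $T$ sizes presented in uniformly random order,
\[
\E[N^\pi(\X_T)]\le\OPT_f(\X_T)+\sqrt{\frac{2T}{3\pi}}+C\sqrt{\eps T}.
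\]
With $\eps=1/\lfloor T^{1/8}\rfloor$, the regret is at most $0.461\sqrt T+O(T^{7/16})$.
\end{theorem}
\begin{proof}
The weights $w_t$ are distinct numbers of the form $j/T'$. By \eqref{eq:third} and Corollary \ref{cor:gauss}(b), the bound of Proposition \ref{prop:back} also holds for $\E\Phi_0(0)$. Corollary \ref{cor:common} now gives
\[
\E[N^\pi(\X_T)]\le T\,c(F)+2\sqrt{T/3}\;\phi_F(\eps\sqrt T)+O(\sqrt{\eps T}).
\]
Here $T\,c(F)=\OPT_f(\X_T)\le\OPT(\X_T)$. Apply Proposition \ref{prop:kappa} as in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Approximate Solution of the Ordering Game}

All bins are already opened by a polynomial-time routine. It remains to compute the orders.

\begin{theorem}[Polynomial time]
For rational item sizes, Algorithm \ref{alg} has a randomized implementation whose running time is polynomial in $T$ and the encoding length of the sizes. The upper bounds of Theorems \ref{thm:main}, \ref{thm:each} and \ref{thm:rp} continue to hold for it.
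\end{theorem}
\begin{proof}
The separation problem for the dual LP in Lemma \ref{lem:lp} is a knapsack problem. As in \cite{kk82}, run the ellipsoid method with an approximation scheme for knapsack, and scale the resulting almost feasible point to make it feasible. For rational $v$ with $\|v\|_1=O(T)$, this finds in polynomial time a $y\in\Y$ with $\langle y,v\rangle\ge c(v)-1/T$. Such a $y$ is a $(1/T)$-subgradient of $c$ at $v$, and it gives $c(v)$ to within $1/T$.

Replace the expectation in \eqref{eq:phi} by a single draw of $J_{t+1},\dots,J_n$. This turns $H_t$ into a random convex--concave function with mean $H_t$. At any $(z,p)$, a total of $M+2$ calls to the above routine give an $O(1/T)$-subgradient in $z$ and an $O(1/T)$-supergradient in $p$ of that function. Their coordinates are $O(T)$, and $P$ has Euclidean diameter $O(1)$.

Run $r$ rounds of projected stochastic gradient descent in $z$ and ascent in $p$, with a fresh draw in each round \citep{njls09}. Let $z^*$ be an exact minimax point. Adding the regret bounds of the two gradient methods shows that, for each fixed $p\in P$, the iterates satisfy
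\[
\frac1r\sum_{j=1}^r\E\big[H_t(z^{(j)},p)-H_t(z^*,p^{(j)})\big]=O\big(T\sqrt{M/r}+1/T\big).
\]
Take $r=T^5$ and let $z_t\in P$ be the average of the $z^{(j)}$. By convexity and Lemma \ref{lem:game}(b), $\E H_t(z_t,p)\le\Phi_{t-1}(D_{t-1})+O(1/T)$, where the expectation is over the fresh draws. Since $p_t$ is fixed given the past, the bound in \eqref{eq:drift} acquires an error $O(1/T)$. These errors total $O(1)$. The rest of the analysis uses only that $z_t\in P$.
\end{proof}

\section{Discussions}\label{sec:disc}

Our bounds are asymptotic. We have not optimized the lower-order terms, and for moderate $T$ the explicit bounds and the simpler algorithm of \cite{ll21} may be preferable.

Two questions remain open. First, $1/\sqrt{2\pi}$ is the exact minimax constant for the excess over $T\cdot\CE(F)$. We do not claim that it is the best uniform constant for the regret against the hindsight optimum, nor that $\sqrt{2/(3\pi)}$ is best for random permutations. Second, Theorem \ref{thm:each} gives $\sum_kr_k/\log k<\infty$, while Theorem \ref{thm:lower} forces only sequences with $\sum_kr_k<\infty$. The factor $\log k$ comes from the number of scales between $\eps\sqrt T$ and $\sqrt T$ in \eqref{eq:oracle}, and we do not know whether it is necessary.

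\end{document}
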